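\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{The reluctant quench in the Sherrington-Kirkpatrick model\\ with lattice couplings takes $N^{3/2+o(1)}$ flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reluctant dynamics lowers the energy of the Sherrington-Kirkpatrick (SK) model by always flipping the spin that gains the least. It outperforms greedy descent in simulations, but it has resisted analysis. We study it rigorously for couplings drawn from any symmetric law with finite support in the integers, such as $\pm1$, with ties broken uniformly at random. Starting from a uniformly random configuration, or from the Gibbs measure at any fixed positive temperature, we prove that it converges after $N^{3/2+o(1)}$ flips with high probability. Within this class of laws, this establishes the universality of the exponent conjectured by Liu and Kunisky, and gives its exact value. We also prove that during the first $N^{3/2-\varepsilon}$ flips the law of the configuration stays within relative entropy $o(N)$ of the initial Gibbs measure. A strictly descending dynamics thus remains in thermal equilibrium while it makes polynomially many flips per spin. Gaussian couplings and the energy at convergence are not covered.
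\end{abstract}

\section{Introduction}

The aim of this work is to understand why the slowest way of descending a spin glass landscape behaves so differently from the fastest one. Our starting point is the study of quenches by Erba, Behrens, Krzakala and Zdeborov\'a \cite{EBKZ}. Their simulations suggest that the reluctant dynamics reaches the ground state energy density of the SK model while the greedy dynamics does not. They leave the theoretical treatment of these two algorithms as an open problem.

We consider the Hamiltonian
\begin{equation}
H(x)=-\frac{1}{2\sigma\sqrt N}\sum_{i,j=1}^N J_{ij}x_ix_j,\qquad x\in\{\pm1\}^N ,
\end{equation}
where $J$ is symmetric with zero diagonal, and the entries $(J_{ij})_{i<j}$ are independent with a fixed law $\mu$ of variance $\sigma^2>0$. Throughout, \emph{$\mu$ is symmetric and has finite support in $\ZZ$}. After rescaling, the support has greatest common divisor one. The main example is $J_{ij}=\pm1$. Another is a Gaussian truncated and rounded to a fixed precision. We write $G_\beta(x)\propto e^{-\beta H(x)}$ for the Gibbs measure.

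\paragraph{Reluctant quenches and annealing.}
A natural explanation for the success of the reluctant dynamics is that it imitates a slow annealing. The authors of \cite{EBKZ} raise this possibility and object that a quench has no thermal noise, so that it can never move upwards in energy. We show that a monotone trajectory can nevertheless be thermal. The mechanism is that a reluctant step destroys almost no entropy: a configuration on the trajectory has nearly as many possible predecessors as possible successors.

\paragraph{Beyond the linear time scale.}
Dynamical mean field theory (DMFT) describes a bounded number of updates per spin \cite{EO,DGPZ}. On that time scale the reluctant dynamics does not change the energy density at all. To find its running time one has to follow it for a number of flips per spin that is a power of $N$, long after every coupling has influenced the trajectory. We do this at fixed disorder, using the randomness of the tie-breaking.

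\paragraph{Main results.}
For the couplings above and uniformly random tie-breaking, our contributions are as follows.
\begin{itemize}
\item We prove that the reluctant dynamics converges after $N^{3/2+o(1)}$ flips with high probability. The initial condition may be uniform, or drawn from $G_\beta$ for any fixed $\beta<\infty$, including the spin glass phase. The upper bound is elementary, and the work lies in the lower bound.
\item We prove that the dynamics preserves each of these Gibbs measures, up to relative entropy $o(N)$, for $N^{3/2-\varepsilon}$ flips.
\item We give a method for transferring estimates that hold for freshly sampled couplings to a dynamics at fixed couplings, uniformly over its current configuration (Lemma~\ref{lem:transfer}).
\end{itemize}
We do not settle the conjecture of \cite{EBKZ} on the energy at convergence. Our proof also does not apply to exactly Gaussian couplings, for which there are no ties and the observed exponent is $2$.

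\section{Reluctant single spin-flip dynamics}

We define
\begin{equation}
s_{ij}(x)=x_iJ_{ij}x_j,\qquad k_i(x)=\sum_{j}s_{ij}(x),
\end{equation}
and call the integer $k_i$ the \emph{stability} of spin $i$. Flipping spin $i$ changes the energy by $2k_i/(\sigma\sqrt N)$. At each step the reluctant dynamics finds the negative stability closest to zero, and flips a uniformly random spin among those having this stability. It stops when no stability is negative. We write $x(t)$ for the configuration after $t$ steps, $T$ for the total number of flips, and set $x(t)=x(T)$ for $t>T$.

Call $\mu$ \emph{periodic} if all its values are odd. Set $a=2$ if $\mu$ is periodic and $N$ is odd, in which case all stabilities are even. Set $a=1$ otherwise. No flip gains less energy than the flip of a spin of stability $-a$, and we call such a flip \emph{minimal}.

\subsection{Related previous works}

\begin{itemize}
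\item Simulations: Parisi \cite{Parisi} introduced the reluctant rule and found that it beats the greedy and sequential ones, see also \cite{BCDG}. For Gaussian couplings, \cite{EBKZ} reports about $0.11N^2$ flips for the reluctant rule and order $N$ for the greedy one.
\item Dependence on the coupling law: Liu and Kunisky \cite{LK} observed that the running time exponent depends on $\mu$. They conjectured that laws supported on a lattice share a common exponent, close to $1.6$ \cite[Conjecture 1.9]{LK}. Their fits use $N\le300$.
\item Rigorous results: Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} obtained the limit of a block version of the sequential rule over a bounded number of sweeps. For couplings with a bounded density, polynomial upper bounds on the length of every descent were proved in \cite{ABPW,BCC}. We know of no earlier superlinear lower bound for the reluctant rule in the SK model.
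\end{itemize}

\subsection{Results on the reluctant dynamics}

We write $\KL(\cdot\,\|\,\cdot)$ for the relative entropy.

\begin{theorem}\label{thm:main}
Let $\mu$ be a symmetric law with finite support in $\ZZ$ whose greatest common divisor is one. Fix $\beta\in[0,\infty)$ and $\varepsilon>0$. Run the reluctant dynamics, with uniformly random tie-breaking, from $x(0)\sim G_\beta$.
\begin{enumerate}
\item[(i)] There is $C=C(\mu)$ such that, with probability tending to one,
\[
N^{3/2-\varepsilon}\le T\le CN^{3/2},
\]
and the first $N^{3/2-\varepsilon}$ flips are all minimal.
\item[(ii)] Let $\varrho_t$ be the law of $x(t)$ given $J$. Then, in probability over $J$,
\[
\max_{t\le N^{3/2-\varepsilon}}\ \frac1N\,\KL(\varrho_t\,\|\,G_\beta)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

The case $\beta=0$ is the usual quench from a random configuration. Part (i) gives $\log T/\log N\to3/2$ in probability for every law in our class. In this class, the larger exponents fitted in \cite{LK} are therefore finite-size effects.

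The lower bound cannot be read off from the size of a minimal flip. The dynamics makes a larger flip whenever no spin has stability $-a$, and quenches do deplete small stabilities: this is how the pseudo-gap observed in \cite{EBKZ} forms. One has to prove that the supply of such spins lasts for $N^{1/2-\varepsilon}$ sweeps.

\section{Backtracking the reluctant dynamics}

We compare the trajectory with one generated backwards from its endpoint. Looking at a quench backwards is the idea of the backtracking method \cite{BHZ,EBKZ}. The comparison of path weights that we use is that of Crooks \cite{Crooks}, and the passage from an entropy bound to typical behaviour follows Yau \cite{Yau}.

\subsection{Regular configurations}

\paragraph{Scales and notation.}
Fix a small $\delta>0$, and set $K=\sqrt N$ and $\Lambda=\lceil N^\delta\rceil$. Let $n$ be the largest integer with $\Lambda^n\le K\Lambda^{-20}$, and define
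\begin{equation}
r_p=\Lambda^p,\quad L_p=2r_p^2\quad(0\le p\le n),\qquad R=r_n,\qquad M=2L_n .
\end{equation}
Then $1\le n\le1/\delta$ and $K\Lambda^{-21}<R\le K\Lambda^{-20}$. In $L_p$ steps a typical stability moves by about $r_p$.

We always assume that $N$ is large. Constants $c,C$ may depend on $\mu,\beta,\delta$. We write $X\preceq Y$ if $X\le\Lambda^{C_0}Y$ for an \emph{absolute} constant $C_0$. The symbols $\PP,\EE$ refer to the disorder. The symbols $\rP_x,\rE_x$ refer to the dynamics started from $x$ at fixed $J$. A probability is \emph{negligible} if it is smaller than every power of $N$, uniformly in the couplings, configurations, sets and times under consideration.

\paragraph{Regularity.}
Let $\cK=a+2\ZZ$. For $b\in\cK$ let $I(r,b)=\{b+4z:z\in\ZZ,\ |z|<r\}$. We say that $x$ is \emph{regular at scale $r_p$} if
\begin{equation}\label{eq:regular}
\#\{i:k_i(x)\in I(r_p,b)\}\ge c_pKr_p\qquad\text{for all }b\in\cK\text{ with }|b|\le k_0 .
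\end{equation}
Here $c_p=c_*\gamma^{n-p}$. The constants $k_0(\mu)$, $c_*(\mu,\beta)>0$ and $\gamma(\mu)\in(0,1)$ are fixed in Appendices \ref{app:prelim}, \ref{app:static} and \ref{app:regular} respectively. Let $\cI_p$ be the set of configurations that violate \eqref{eq:regular}, and let
\[
\tau=\min\{t\ge0:x(t)\in\cI_0\cup\dots\cup\cI_n\}.
\]
Set $d^\pm(x)=\#\{i:k_i(x)=\pm a\}$. Regularity at scale $r_0=1$ gives $d^-(x)\ge c_0K$. So from each $x(t)$ with $t<\tau$ the dynamics makes a minimal flip, chosen uniformly among at least $c_0K$.

\subsection{The three estimates}

The first estimate says that equilibrium configurations are regular.

\begin{proposition}\label{prop:static}
There is $c>0$ such that, with probability tending to one, $G_\beta(\cI_p)\le e^{-cKr_p}$ for all $0\le p\le n$.
\end{proposition}

The other two hold for $J$ in an event $\cG$ with $\PP(\cG)\to1$, and for \emph{every} initial configuration. The second says that regularity can be lost only at the largest scale.

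\begin{proposition}\label{prop:cascade}
On $\cG$, for all $x$ and $1\le p\le n$, the probability $\rP_x(\tau\ge L_p,\ x(L_p)\in\cI_{p-1})$ is negligible.
\end{proposition}

The third bounds the entropy production
\begin{equation}
\Sigma_t=\sum_{u<t\wedge\tau}\log\frac{d^+(x(u+1))}{d^-(x(u))} .
\end{equation}

\begin{proposition}\label{prop:entropy}
There is an absolute constant $C_1$ such that on $\cG$, for all $x$ and $t$,
\[
\rE_x\Sigma_t\le 5M\log N+t\,\Lambda^{C_1}/K .
\]
\end{proposition}

A single term of $\Sigma_t$ fluctuates on the scale $K^{-1/2}$. Proposition~\ref{prop:entropy} says that the average is at most about $K^{-1}$, which is the energy released by a minimal flip. This cancellation produces the sharp exponent.

\subsection{Proof of Theorem \ref{thm:main}}

Each flip lowers the energy by at least $2/(\sigma K)$. With probability tending to one, $|H|\le CN$ everywhere, by \eqref{eq:norm} below. This gives $T\le CN^{3/2}$.

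Fix $J\in\cG$ satisfying Proposition~\ref{prop:static}, and write $\rP$ for the dynamics started from $G_\beta$. Let $t_*=\lfloor K^3\Lambda^{-C_1-22}\rfloor$. We choose $\delta$ so small that $t_*\ge N^{3/2-\varepsilon}$.

\paragraph{The backward process.}
Fix $t\le t_*$. A possible value $(y_0,\dots,y_u)$ of the trajectory stopped at $t\wedge\tau$ has probability
\[
G_\beta(y_0)\prod_{v<u}\frac1{d^-(y_v)} .
\]
Now generate a path backwards. Choose $u$ uniformly in $\{0,\dots,t\}$ and draw $y_u\sim G_\beta$. Then, $u$ times, flip a uniformly random spin of stability $+a$, and abort if there is none. A minimal flip leaves the flipped spin with stability $+a$. So the path above is produced with probability
\[
\frac{G_\beta(y_u)}{t+1}\prod_{v<u}\frac1{d^+(y_{v+1})} .
\]
The backward paths that end at a given $y$ have total probability at most $G_\beta(y)$. Also $G_\beta(y_0)\le G_\beta(y_u)$, because the energy decreases. The log-sum inequality and Proposition~\ref{prop:entropy} give
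\begin{equation}\label{eq:KL}
\KL\big(\mathrm{Law}\,x(t\wedge\tau)\,\|\,G_\beta\big)\le\log(t+1)+\rE\,\Sigma_t\le 21R^2\log N+K^2\Lambda^{-22}=o(KR).
\end{equation}

\paragraph{Regularity is not lost.}
For any law $\varrho$ and any set $\cI$ one has $\varrho(\cI)\log(1/G_\beta(\cI))\le\KL(\varrho\|G_\beta)+\log2$. Hence \eqref{eq:KL} and Proposition~\ref{prop:static} give $\rP(x(t_*\wedge\tau)\in\cI_n)\to0$.

Next consider the event $\{\tau=u,\ x(u)\in\cI_p\}$ with $p<n$ and $u\le t_*$. If $u\ge L_{p+1}$, its probability is negligible, by Proposition~\ref{prop:cascade} and the Markov property at time $u-L_{p+1}$. If $u<L_{p+1}$, note that each $y$ can be reached in $u$ flips from at most $N^u$ configurations, each of weight at most $G_\beta(y)$. The probability is then at most
\[
N^{L_{p+1}}G_\beta(\cI_p)\le\exp\big(2Kr_p\Lambda^{-19}\log N-cKr_p\big),
\]
which is again negligible. Summing over $u$ and $p$ gives $\eta:=\rP(\tau\le t_*)\to0$. This proves (i).

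For $t\le t_*$, the laws of $x(t)$ and $x(t\wedge\tau)$ are within $\eta$ in total variation. Their entropies differ by at most $(\eta N+1)\log2$, and their averages of $\log G_\beta$ differ by at most $C\eta N$. So (ii) follows from \eqref{eq:KL}. \qed

\section{Conclusion}

For symmetric finitely supported lattice couplings and random tie-breaking, we determined the running time exponent of the reluctant dynamics. We also showed that it preserves equilibrium for $N^{3/2-\varepsilon}$ flips. The common cause is that, as long as the configuration is regular, the entropy lost per unit of energy is at most $N^{o(1)}$.

A reversible annealing loses exactly $\beta$ units of entropy per unit of energy. Proving this sharper statement over order $N^{3/2}$ flips, during which the energy density changes, would be the next step towards the conjecture of \cite{EBKZ}.

We end with a heuristic remark on Gaussian couplings, which is not a proof. In the paramagnetic phase the energy density is $-\beta/2$, and the normalised stabilities have density $e^{-\beta^2/2}/\sqrt{2\pi}$ at zero. A reluctant quench that stayed in equilibrium would therefore need
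\[
\frac{N^2}4\int_0^1\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}\,d\beta\approx0.085\,N^2
\]
flips to reach the critical temperature. This is consistent with the total of about $0.11N^2$ measured in \cite{EBKZ}.

\appendix

\section{Preliminaries}\label{app:prelim}

For a set $F$ of spins, let $x^F$ be $x$ with the spins of $F$ flipped, and let $S_i(x,F)=\sum_{j\in F}s_{ij}(x)$. Then
\begin{equation}\label{eq:update}
k_i(x^F)=\pm\big(k_i(x)-2S_i(x,F)\big),
\end{equation}
with the minus sign exactly when $i\in F$. Since $\mu$ is symmetric, for each fixed $x$ the variables $(s_{ij}(x))_{i<j}$ are independent with law $\mu$.

\subsection{Random walk estimates}

Let $\xi_m$ be a sum of $m$ independent variables with law $\mu$. If $\mu$ is periodic then it has span $2$ and $\xi_m\equiv m\pmod 2$. Otherwise it has span $1$. The local limit theorem \cite{LL} and Hoeffding's inequality give
\begin{equation}\label{eq:walk}
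\PP(\xi_m=z)\le\frac C{\sqrt{m+1}},\qquad \PP(|\xi_m|\ge y)\le2e^{-cy^2/(m+1)} .
\end{equation}
They also give a constant $m_*$ such that
\begin{equation}\label{eq:walklow}
\PP(\xi_m=z)\ge\frac c{\sqrt m}\qquad\text{for }m\ge m_*,\ |z|\le10\sqrt m,
\end{equation}
provided that $z\equiv m\pmod2$ in the periodic case. These constants depend only on $\mu$. We set $k_0=2+2(m_*+1)\max\{|v|:\mu(v)>0\}$.

\subsection{Norms of submatrices}

Let $\cH$ be a basis, containing the identity, of the space of functions on the support of $\mu$ that have mean zero. For $\phi\in\cH$, let $\Phi(x)$ be the matrix with off-diagonal entries $\phi(s_{ij}(x))$ and zero diagonal. Let $\Phi_U(x)$ be its restriction to $U\times U$.

For fixed $U$ and fixed signs on $U$, Hoeffding's inequality on a $1/4$-net of the sphere gives $\PP(\|\Phi_U(x)\|>y)\le2\cdot9^{|U|}e^{-cy^2}$. Take a union bound over sets and signs. With probability tending to one, for all $\phi$, $x$ and $U$,
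\begin{equation}\label{eq:norm}
\|\Phi(x)\|\le CK,\qquad\|\Phi_U(x)\|\le C\sqrt{|U|\log N}.
\end{equation}
The first bound fails with probability at most $e^{-N}$.

The second bound implies that, for a larger constant $C'$ and all $x$ and $F$,
\begin{equation}\label{eq:shift}
\#\big\{i:|S_i(x,F)|>C'\sqrt{|F|\log N}\big\}\le|F| .
\end{equation}
Otherwise, take a set $V$ of $|F|$ such rows and apply $\Phi_{V\cup F}(x)$, with $\phi$ the identity, to the indicator vector of $F$. This contradicts \eqref{eq:norm}.

\subsection{From fresh couplings to fixed couplings}

The current stabilities depend on $J$, so the sums $S_i(x,F)$ are not fresh random walks. We will take a union bound over the current stabilities of the relevant spins. For a single move $F$ this is too expensive. However, independent continuations of the dynamics use mostly different couplings, and they can share the cost.

The tool is Finner's inequality \cite{Finner}, in the form that underlies the tail bounds of \cite{GLSS}. If $Z_1,\dots,Z_m\ge0$ are functions of independent variables, and each variable is used by at most $\Delta$ of them, then $\EE\prod_\alpha Z_\alpha^{1/\Delta}\le\prod_\alpha(\EE Z_\alpha)^{1/\Delta}$.

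\begin{lemma}\label{lem:transfer}
Consider a set of at most $e^D$ \emph{backgrounds} $\zeta$ and a set of at most $e^\ell$ \emph{moves} $\omega$, where $\ell\ge\log N$. Each background specifies a set of \emph{frozen} couplings. For each $(\zeta,\omega)$, let $h_{\zeta,\omega}(J)\ge0$ depend only on the frozen couplings and on a specified set of other couplings, which we say it \emph{reads}. None of these sets depends on $J$. Suppose that
\[
\EE\big[e^{h_{\zeta,\omega}}\mid\text{frozen couplings}\big]\le3 .
\]
Fix $q\in(0,1)$. With probability at least $1-N^{-30}$, the following holds for every $\zeta$ and every law $\pi$ on moves under which each coupling is read with probability at most $q$:
\[
\sum_\omega\pi(\omega)\,h_{\zeta,\omega}(J)\le C(\ell+qD)\log N .
\]
In particular, $\zeta$ and $\pi$ may be chosen after seeing $J$.
\end{lemma}

\begin{proof}
Let $m=\lceil1/q\rceil$ and $\Delta=\lceil\log N\rceil$. Call $(\zeta,\omega_1,\dots,\omega_m)$ admissible if each coupling is read by at most $\Delta$ of the functions $h_{\zeta,\omega_\alpha}$. For such a tuple, Finner's inequality, applied conditionally on the frozen couplings, gives
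\[
\EE\exp\Big(\Delta^{-1}\sum_\alpha h_{\zeta,\omega_\alpha}\Big)\le3^{m/\Delta}.
\]
By a union bound, with probability at least $1-N^{-30}$ all admissible tuples satisfy
\begin{equation}\label{eq:tuples}
\sum_\alpha h_{\zeta,\omega_\alpha}\le\Delta(D+m\ell+30\log N)+m\log3 .
\end{equation}

Fix such a $J$, and draw the $\omega_\alpha$ independently from $\pi$. Since $(m-1)q\le1$, a given coupling is read by at least $\Delta$ out of $m-1$ draws with probability at most $1/\Delta!=o(N^{-2})$. So, conditionally on any one draw, the tuple is admissible with probability at least $1/2$. The expectation of the left side of \eqref{eq:tuples}, restricted to admissible tuples, is thus at least $\frac m2\sum_\omega\pi(\omega)h_{\zeta,\omega}$. Dividing by $m$ gives the claim.
\end{proof}

The event $\cG$ is the intersection of \eqref{eq:norm} with the events obtained from Lemma~\ref{lem:transfer} in Appendices \ref{app:regular} and \ref{app:pair}.

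\section{Regularity in equilibrium}\label{app:static}

We prove Proposition~\ref{prop:static} by a switching argument. Let $\QQ$ be the law of the array $s=(s_{ij}(x))$ when $J\sim\PP$ and $x\sim G_\beta$. By gauge invariance, $\QQ(s)=2^N\PP(s)\,G^s_\beta(\one)$, where $G_\beta^s$ is the Gibbs measure with couplings $s$. Changing one entry of $s$ therefore changes $\log(\QQ/\PP)$ by at most $C/K$.

Let $V$ consist of the first $\lfloor N/2\rfloor$ spins and $V'$ of the others. The \emph{type} of a row $i\in V$ is the vector $\mathbf n$ with $\mathbf n(v)=\#\{j\in V':s_{ij}=v\}$. Call the row \emph{typical} if
\[
k_i\in\cK,\qquad|k_i|\le C_2K,\qquad\max_v\big|\mathbf n(v)-|V'|\mu(v)\big|\le C_2K .
\]
For large $C_2$, the first bound in \eqref{eq:norm} shows that the two inequalities fail for at most $N/100$ rows. The parity of $k_i$ does not depend on $x$. In the periodic case $k_i\in\cK$ always. Otherwise, given the couplings inside $V$, the parities of the rows of $V$ are independent and asymptotically fair. So with $\QQ$-probability at least $1-e^{-cN}$ there are at least $N/10$ typical rows.

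Fix $r=r_p$ and $I=I(r,b)$ with $|b|\le k_0$. Let $X=\#\{i\in V:k_i\in I\}$. Since $\mu$ has span $1$ or $2$, there is an integer vector $\mathbf z$ with $\sum_v\mathbf z(v)=0$ and $\sum_vv\,\mathbf z(v)=2$.

Fix $i\in V$ and condition on all entries except $(s_{ij})_{j\in V'}$. This fixes the stabilities of the other rows of $V$. Let $\mathbf n$ be a type that makes row $i$ typical, with stability $k$, and let $k'\in I$. The type $\mathbf n'=\mathbf n+\frac{k'-k}2\mathbf z$ gives stability $k'$. Both types are within $CK$ of the mean, so by Stirling's formula their multinomial probabilities agree up to a constant factor. The uniform laws on the two type classes can be coupled so as to differ in at most $CK$ entries. Hence the conditional $\QQ$-probability of $\mathbf n'$ is at least $c$ times that of $\mathbf n$.

There are at least $r$ choices of $k'$, and each $\mathbf n'$ arises from at most $CK$ pairs $(\mathbf n,k')$. It follows that
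\[
\QQ(k_i\in I,\ X=y+1)\ge\frac{cr}K\,\QQ(i\text{ typical},\ k_i\notin I,\ X=y).
\]
Summing over $i$ gives, for $y\le N/20$,
\[
(y+1)\,\QQ(X=y+1)\ge\frac{cKr}{20}\big(\QQ(X=y)-e^{-cN}\big).
\]
For a small $c_*=c_*(\mu,\beta)$ we deduce that $\QQ(X=y)\le\frac12\QQ(X=y+1)+e^{-cN}$ for all $y\le2c_*Kr$. Iterating gives $\QQ(X\le c_*Kr)\le e^{-c'Kr}$.

Since $c_p\le c_*$, summing over $b$ gives $\EE\,G_\beta(\cI_p)\le Ce^{-c'Kr_p}$. Markov's inequality completes the proof. \qed

\section{Regularity along the dynamics}\label{app:regular}

Let $F(t)=\{i:x_i(t)\ne x_i(0)\}$. We say that the scale $p\ge1$ is \emph{scattered} if, for every $x$ and every set $W$ with $|W|\le2Kr_p\Lambda^{-8}$, the probability
\[
\rP_x\Big(\tau\ge L_p\ \text{ and }\ \big(|F(L_p)|<L_p/2\ \text{ or }\ |F(L_p)\cap W|>L_p/\Lambda\big)\Big)
\]
is negligible. We first show that a scattered scale passes bounds on the density of stabilities down to the next scale. We then use these bounds to prove, by induction, that all scales are scattered. An \emph{$r$-interval} is a set of $r$ consecutive integers.

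\subsection{From one scale to the next}

\begin{lemma}\label{lem:step}
Suppose that $p$ is scattered, and write $r=r_p$, $r'=r_{p-1}$, $L=L_p$. On $\cG$, for every initial configuration $x$, each of the following holds on $\{\tau\ge L\}$ up to negligible probability.
\begin{enumerate}
\item[(a)] The configuration $x(L)$ is regular at scale $r'$.
\item[(b)] Let $V$ be a fixed set of spins, and let $\rho\ge r\Lambda^5$ be an integer. Suppose that every $r$-interval contains $k_i(x)$ for at most $\rho r$ spins $i\in V$. Then every $r'$-interval contains $k_i(x(L))$ for at most $\rho r'\log^2N$ spins $i\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one target set $I$, which is $I(r',b)$ in (a) and an $r'$-interval in (b). In (b) we may assume $\rho\le N$.

Write $F=F(L)$, and note that $|F|$ is even. Let $\cA$ be the event that $\tau\ge L$, that $|F|\ge L/2$, and that the conclusion fails for $I$. Assume that $\rP_x(\cA)>0$, and define
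\[
W=\{j:\rP_x(j\in F\mid\cA)>\Lambda^{-3}\}.
\]
Then $|W|\le L\Lambda^3\le2Kr\Lambda^{-8}$. We will show that
\begin{equation}\label{eq:half}
\rP_x\big(|F\cap W|\le L/\Lambda\ \big|\ \cA\big)\le1/2 .
\end{equation}
This gives $\rP_x(\cA)\le2\,\rP_x(\tau\ge L,\ |F\cap W|>L/\Lambda)$. The lemma follows because $p$ is scattered.

\emph{Common setup.} We apply Lemma~\ref{lem:transfer}. A background consists of $I$, $W$, a set of rows $U$, and a sign and a candidate stability $k_i$ for each $i\in U$. The frozen couplings are those with an endpoint in $W$. A move is a set $F$ with $|F|\le L$, together with signs on $F$. Call it \emph{proper} if $|F|$ is even, $|F|\ge L/2$ and $|F\cap W|\le L/\Lambda$. We set $h=0$ for improper moves.

For a proper move and $i\in U':=U\setminus(F\cup W)$, put
\[
k_i'=k_i-2S_i(F\cap W)-2S_i(F\setminus W),
\]
where the sums are computed with the given signs. The first sum is frozen. The second sums are independent over $i\in U'$, and have the law of $\xi_{|F\setminus W|}$, where $r^2/2\le|F\setminus W|\le2r^2$.

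We take $\pi$ to be the law of the actual move given $\cA$. Each coupling is then read with probability at most $2\Lambda^{-3}$. If the backgrounds satisfy $|U|\le u_0$, the $\pi$-average of $h$ is at most
\begin{equation}\label{eq:budget}
C\,(L+\Lambda^{-3}u_0)\log^2N .
\end{equation}

\emph{Part (a).} Use backgrounds with $|U|=u_0=\lceil c_pKr\rceil$ and all $k_i\in I(r,b)$. Since $x$ is regular, it provides such a background. Let $U''$ be the set of $i\in U'$ with $|S_i(F\cap W)|\le r$. It depends only on frozen couplings.

By \eqref{eq:walklow}, each $i\in U''$ has $k_i'\in I$ with conditional probability at least $4\gamma r'/r$, for a constant $\gamma=\gamma(\mu)\in(0,1)$. The parity condition holds because $k_i\equiv b\pmod4$ and $|F|$ is even. Define
\[
h=\lambda\,\one\big\{|U''|\ge u_0/2,\ \ \#\{i\in U'':k_i'\in I\}<\gamma c_pKr'\big\},\qquad\lambda=\gamma c_pKr'/4 .
\]
The Chernoff bound gives $\EE[e^h\mid\text{frozen}]\le2$.

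For the actual background and a proper move, \eqref{eq:shift} gives $|U\setminus U''|\le2L+|W|\le u_0/2$. So $h=\lambda$ on $\cA$ whenever the move is proper. Since \eqref{eq:budget} is $o(Kr')$, we obtain \eqref{eq:half}.

\emph{Part (b).} Let $u_0=3\rho r\log N$. By \eqref{eq:walk}, each $i\in U'$ has $k'_i\in I$ with conditional probability at most $Cr'/r$. Define
\[
h=\lambda\,\one\big\{\#\{i\in U':k_i'\in I\}\ge\tfrac12\rho r'\log^2N\big\},\qquad\lambda=\rho r' .
\]
Again $\EE[e^h\mid\text{frozen}]\le2$.

In the actual background, let $U$ be the set of $i\in V$ with $k_i(x)$ within $r\log N$ of $I$. Then $|U|\le u_0$. By \eqref{eq:shift}, at most $2L+|W|$ spins of $V\setminus U'$ end with stability in $I$. This number is $o(\rho r')$, because $\rho r'\ge r^2\Lambda^4$. So $h=\lambda$ on $\cA$ whenever the move is proper. Since \eqref{eq:budget} is $o(\rho r')$, we obtain \eqref{eq:half}.
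\end{proof}

\subsection{All scales are scattered}

\begin{lemma}\label{lem:scatter}
On $\cG$, all scales $1\le p\le n$ are scattered. Moreover, for every $x$, every set $V$ and every $t\le M$, the following holds on $\{\tau\ge t\}$ up to negligible probability:
\begin{equation}\label{eq:spread}
\max_k\ \#\{i\in V:k_i(x(t))=k\}\le\Lambda^6\Big(\frac{|V|}{\sqrt{t+1}}+\sqrt{t+1}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the scales $1,\dots,p$ are scattered. This is vacuous for $p=0$. We first prove \eqref{eq:spread} for $t<4r_p^2\Lambda^2$.

Let $p'\le p$ be the largest positive index with $2L_{p'}\le t$, and let $p'=0$ if there is none. Then $r_{p'}\le\sqrt{t+1}\le2\Lambda r_{p'}$. At time $t-(L_1+\dots+L_{p'})\ge0$, the hypothesis of Lemma~\ref{lem:step}(b) holds trivially at scale $r_{p'}$, with $\rho=\lceil|V|/r_{p'}\rceil+r_{p'}\Lambda^5$. Apply that lemma successively at the scales $p',\dots,1$, using the Markov property. At time $t$, each value of $k$ is taken by at most $\rho\lceil\log^2N\rceil^n$ spins of $V$. This implies \eqref{eq:spread}.

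Now let $p<n$. We prove that $p+1$ is scattered. Write $r=r_{p+1}$ and $L=L_{p+1}$, so that \eqref{eq:spread} is available for $t\le L$. Before $\tau$, each flip is uniform among at least $c_0K$ spins of stability $-a$. We bound two kinds of flips.

For flips in $W$, apply \eqref{eq:spread} with $V=W$. Up to a negligible event, their conditional probabilities over the first $L\wedge\tau$ steps sum to at most
\[
\frac{\Lambda^6}{c_0K}\big(2|W|\sqrt L+L^{3/2}\big)\le CL\Lambda^{-2}.
\]

For repeated flips, fix $t<L$. Group the earlier steps $u\le t$ according to $v-1\le t-u<2v-1$, for $v=1,2,4,\dots$ The spins flipped in one group form a set of size at most $v$ that is known at time $t-v+1$. By \eqref{eq:spread}, at most $2\Lambda^6\sqrt v$ of them have stability $-a$ at time $t$. So, up to a negligible event, the conditional probabilities of flipping a previously flipped spin sum to at most $CL\Lambda^6\sqrt L/K\le CL\Lambda^{-2}$.

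If adapted events have conditional probabilities summing to at most $\lambda$, the exponential supermartingale bound shows that $y$ or more of them occur with probability at most $e^{(e-1)\lambda-y}$. Take $y=L/\Lambda\ge2\Lambda$. Up to negligible probability, there are at most $L/\Lambda$ flips in $W$ and at most $L/\Lambda$ repeated flips. The latter gives $|F(L)|\ge L-2L/\Lambda$. This closes the induction.
\end{proof}

Lemmas \ref{lem:step}(a) and \ref{lem:scatter} prove Proposition~\ref{prop:cascade}.

Call a configuration \emph{flat} if each value of the stability is taken by at most $K\Lambda^{28}$ spins. Apply \eqref{eq:spread} to the set of all spins over the last $M$ steps. We obtain that
\begin{equation}\label{eq:flat}
\rP_x(\tau\ge t,\ x(t)\text{ is not flat})\quad\text{is negligible for }t\ge M .
\end{equation}

\section{Couplings between soft spins}\label{app:pair}

The drift of the stabilities is governed by
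\[
Y_{k,\phi}(x)=\sum_{i\ne j}\one\{k_i(x)=k\}\,\one\{k_j(x)=-a\}\,\phi(s_{ij}(x)),\qquad\phi\in\cH .
\]
This sum has about $K^2$ terms, and \eqref{eq:norm} bounds it only by about $K^{3/2}$. We show that along the dynamics it has full square-root cancellation.

\begin{lemma}\label{lem:pair}
On $\cG$, for all $x$, $k$, $\phi$ and $t\ge2M$, we have $\rE_x\big[|Y_{k,\phi}(x(t))|\,;\,\tau\ge t\big]\preceq K$.
\end{lemma}

\begin{proof}
\emph{Step 1: colouring and smoothing.}
Colour each spin red or blue by a fair coin, independently of everything else. For a configuration $y$, set
\[
u_i=\PP(k_i(y)-2\xi_m=k),\qquad v_i=\PP(k_i(y)-2\xi_m=-a),
\]
where the probabilities are over $\xi_m$ only. Define
\[
Y^{(m)}(y)=\sum_{i\ne j\text{ red}}u_iv_j\,\phi(s_{ij}(y)).
\]
The average of $Y^{(0)}$ over colourings is $Y_{k,\phi}/4$. So it suffices to bound $|Y^{(0)}(x(t))|$ on average over the dynamics and the colouring. The couplings between red and blue spins will randomise the weights $u_i,v_j$ without affecting the entries $\phi(s_{ij})$.

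\emph{Step 2: undoing blue flips.}
For $1\le p\le n$, let $F_p$ be the set where $x(t)$ and $x(t-L_p)$ differ, and let $q_p=\Lambda^8r_p/K$. Consider the dynamics started afresh from $x(t-L_p)$. Let $W_p$ be the set of spins $j$ for which the event that $\tau\ge L_p$ and $j$ is flipped during the first $L_p$ steps has probability more than $q_p$. Then $|W_p|\le L_p/q_p=2Kr_p\Lambda^{-8}$.

Put $m_0=0$ and $m_p=\lfloor L_p/5\rfloor$. Use Lemma~\ref{lem:scatter}, and the Chernoff bound for the colouring. On $\{\tau\ge t\}$, up to negligible probability, each $F_p\setminus W_p$ contains at least $m_p$ blue spins. Using a fixed rule, we can then choose successively disjoint blue sets $E_p\subset F_p\setminus W_p$ with $|E_p|=m_p-m_{p-1}$. Set
\[
y_p=x(t)^{E_1\cup\dots\cup E_p},\qquad\Delta_p=Y^{(m_{p-1})}(y_{p-1})-Y^{(m_p)}(y_p).
\]
Then $Y^{(0)}(x(t))=Y^{(m_n)}(y_n)+\sum_p\Delta_p$. By \eqref{eq:walk} and \eqref{eq:norm}, $|Y^{(m_n)}(y_n)|\le CKN/R^2\preceq K$. It remains to bound each $\Delta_p$.

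\emph{Step 3: localisation.}
Fix $p$, and drop it from $r,L,q,W,E$. Condition on the colouring and on $w=x(t-L)$. By \eqref{eq:flat} we may assume that $w$ is flat. We can write $y_p=w^Z$ and $y_{p-1}=w^{Z\cup E}$. Here $Z$ and $E$ are disjoint, and both consist of spins flipped during the last $L$ steps.

Let $U$ be the set of red spins with $|k_i(w)|$ within $r\log^2N$ of $|k|$ or of $a$. By flatness, $|U|\le u_0:=\min(N,Kr\Lambda^{29})$. Let $\Delta^U$ be $\Delta_p$ with both sums restricted to $i,j\in U$.

By \eqref{eq:walk}, all weights in $\Delta_p$ are at most $\eta:=C\Lambda/r$. By \eqref{eq:update} and \eqref{eq:shift}, there is a set $X$ of at most $2L$ rows outside which $|k_i(y_p)|$ and $|k_i(y_{p-1})|$ are within $r\log N$ of $|k_i(w)|$. So red rows outside $U\cup X$ have weights at most $N^{-10}$. Using \eqref{eq:norm},
\[
|\Delta_p-\Delta^U|\le1+C\eta^2\sqrt{|X|}\,|U\cup X|\sqrt{\log N}\preceq K .
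\]

\emph{Step 4: fluctuations for fresh couplings.}
A background consists of the sets $U$ and $W$, and a sign and a candidate value of $k_i(w)$ for each $i\in U$. Freeze the couplings between two red spins, and those between a red spin and a spin of $W$. A move consists of disjoint sets $Z,E$ of total size at most $L$, with signs. Call it proper if $E$ is blue, avoids $W$ and has size $m_p-m_{p-1}$.

For a proper move, \eqref{eq:update} defines $\Delta^U$ as a function of $J$. It reads only couplings between $U$ and the blue spins of $(Z\cup E)\setminus W$. Condition on all couplings except those between $U$ and $E$. Then
\[
\Delta^U=u^\top\Phi_Uv-(\EE u)^\top\Phi_U(\EE v).
\]
Here $\Phi_U=\Phi_U(y_p)$ is frozen, and $u,v$ are the weights of $y_{p-1}$. The pairs $(u_i,v_i)\in[0,\eta]^2$ are independent over $i$. Their means are the weights of $y_p$, because $m_{p-1}+|E|=m_p$.

Suppose that $\|\Phi_U\|\le\kappa:=C\sqrt{u_0\log N}$, as holds on $\cG$. Expand $\Delta^U$ in the centred weights. Hoeffding's lemma applies to the two linear terms. After polarisation, the Hanson-Wright bound \cite{RV} applies to the quadratic term. The latter says that if $B$ has zero diagonal and the $\chi_i$ are independent, centred and bounded by one, then $\log\EE e^{\theta\chi^\top B\chi}\le C\theta^2\|B\|_{\rm F}^2$ for $|\theta|\le c/\|B\|$. By H\"older's inequality,
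\[
\log\EE e^{\theta\Delta^U}\le C\theta^2\eta^4\kappa^2u_0\qquad\text{for }|\theta|\le c/(\eta^2\kappa).
\]
Take $\theta=r^2/(K\Lambda^3)$. This is allowed because $\theta\eta^2\kappa\le C\sqrt{\log N}/\Lambda$. Call the resulting bound $\lambda$. It satisfies $\lambda\preceq u_0^2/K^2\preceq r^2$. Define
\[
h=\big(\theta|\Delta^U|-\lambda\big)_+\,\one\{\|\Phi_U\|\le\kappa\}
\]
for proper moves, and $h=0$ otherwise. Then $\EE[e^h\mid\text{frozen}]\le3$.

\emph{Step 5: transfer.}
For each colouring, the conclusion of Lemma~\ref{lem:transfer} holds for all $p,k,\phi$ except with $\PP$-probability $N^{-25}$. (Only $O(N)$ values of $k$ matter.) We include in $\cG$ the event that it holds for all but a fraction $N^{-20}$ of the colourings. The remaining colourings contribute $o(1)$.

Let $\pi$ be the law of the actual move, given $w$ and the colouring. Replace the move by the empty one if regularity is lost before time $t$, or if one of $E_1,\dots,E_p$ does not exist. By the definition of $W$, each coupling is read with probability at most $q$. So the $\pi$-average of $h$ is at most
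\[
C\big(L+q(u_0+L/q)\big)\log^2N\preceq r^2 .
\]
The average of $|\Delta^U|$ over proper moves is therefore $\preceq r^2/\theta\preceq K$.
\end{proof}

\section{Entropy production}\label{app:entropy}

We prove Proposition~\ref{prop:entropy}. The idea is to compare the random walk forecasts of $d^+$ and $d^-$ made $m$ steps in advance. For $m=M$ they nearly agree, and Lemma~\ref{lem:pair} controls the revision made at each step.

\subsection{Forecasts}

Let $\nu=1$ if $\mu$ is periodic and $a=1$, and $\nu=0$ otherwise. For $0\le m\le M$ define
\[
f_m(k)=\PP(k-2\xi_m=-a),\qquad g_m(k)=\PP(k-2\xi_{m+\nu}=a),
\]
\[
A_m(x)=\sum_if_m(k_i(x)),\qquad B_m(x)=\sum_ig_m(k_i(x)).
\]
Thus $A_0=d^-$. For $m\ge1$ and $s$ in the support of $\mu$, write $D_sf_m(k)=f_{m-1}(k-2s)-f_m(k)$, and similarly for $g$. As a function of $s$, this has mean zero. We claim that
\begin{equation}\label{eq:kernel}
|D_sf_m|\le\frac Cm,\qquad|g_m-f_m|\le\frac Cm,\qquad|D_sg_m-D_sf_m|\le\frac C{m^{3/2}} .
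\end{equation}

All these functions vanish outside $\cK$. For $k\in\cK$, with $\hat\mu$ the characteristic function of $\mu$,
\[
f_m(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\mu(\theta)^me^{-\mathrm i\theta(k+a)/2}\,d\theta .
\]
Applying $D_s$ replaces one factor $\hat\mu$ by $e^{\mathrm i\theta s}-\hat\mu$. Passing from $f$ to $g-f$ inserts the factor $\hat\mu^\nu e^{\mathrm i\theta a}-1$. Both factors vanish wherever $|\hat\mu|=1$, that is at $\theta=0$ and, in the periodic case, at $\theta=\pm\pi$. At distance $y$ from these points we have $|\hat\mu|\le e^{-cy^2}$. Integrating gives \eqref{eq:kernel}. By \eqref{eq:walk}, all these functions are at most $N^{-10}$ for $|k|>\sqrt m\log N$.

We also need a lower bound. If $x$ is regular at the scales $r_0,\dots,r_{n-1}$, then
\begin{equation}\label{eq:lower}
A_m(x),\ B_m(x)\ge K\Lambda^{-2}\qquad(0\le m\le M).
\end{equation}
For $m<m_*$, this follows from regularity at scale $1$ and the choice of $k_0$. For $m\ge m_*$, take the largest $p\le n-1$ with $r_p\le\sqrt m$, so that $r_p\ge\sqrt m/(2\Lambda)$. By \eqref{eq:walklow}, each of $f_m$ and $g_m$ is at least $c/\sqrt m$ on one of the two sets $I(r_p,-a)$ and $I(r_p,2-a)$. This gives \eqref{eq:lower}.

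Define
\[
\Psi_m=\log\frac{B_m\vee1}{A_m\vee1},
\]
so that $|\Psi_m|\le\log N$. For flat $x$, \eqref{eq:kernel} gives $|A_m-B_m|\preceq K/\sqrt m$. In particular, if $x$ is flat and regular at all scales, then
\begin{equation}\label{eq:top}
|\Psi_M(x)|\preceq M^{-1/2}\preceq K^{-1}.
\end{equation}

\subsection{One step}

We show that for $u\ge2M$ and $1\le m\le M$,
\begin{equation}\label{eq:onestep}
\rE_x\big[\Psi_{m-1}(x(u+1))-\Psi_m(x(u))\,;\,\tau>u\big]\preceq\frac1{Km}.
\end{equation}
Write $y=x(u)$. On $\{\tau>u\}$, the flipped spin $j$ is uniform in $S=\{i:k_i(y)=-a\}$, and $|S|\ge c_0K$. A bar will denote the average over $j\in S$. Set
\[
\alpha_j=A_{m-1}(y^{\{j\}})-A_m(y),\qquad\alpha'_j=B_{m-1}(y^{\{j\}})-B_m(y).
\]

By \eqref{eq:flat} and Proposition~\ref{prop:cascade}, up to negligible probability $y$ is flat and \eqref{eq:lower} holds for both $y$ and $x(u+1)$. All quantities below are bounded by a power of $N$, so negligible events do not affect \eqref{eq:onestep}. Write $A=A_m(y)$ and $B=B_m(y)$. Using $\log z\le z-1$ twice,
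\begin{equation}\label{eq:taylor}
\Psi_{m-1}(y^{\{j\}})-\Psi_m(y)\le\frac{\alpha'_j}B-\frac{\alpha_j}{A+\alpha_j}
\le\frac{\alpha'_j-\alpha_j}B+\alpha_j\frac{A-B}{AB}+\frac{\Lambda^4\alpha_j^2}{K^2}.
\end{equation}
Separating the term of spin $j$ itself, we have
\[
\alpha_j=\sum_{i\ne j}D_{s_{ij}}f_m(k_i)+O(m^{-1/2}),\qquad
\alpha_j'-\alpha_j=\sum_{i\ne j}(D_{s_{ij}}g_m-D_{s_{ij}}f_m)(k_i)+O(m^{-1}).
\]

\emph{Linear terms.} Expand the mean-zero functions of $s_{ij}$ in the basis $\cH$, and let
\[
\mathcal Y=\sum_{\phi\in\cH}\ \sum_{|k|\le\sqrt m\log N}|Y_{k,\phi}(y)| .
\]
By \eqref{eq:kernel},
\[
|\overline{\alpha}|\le C\Big(\frac{\mathcal Y}{Km}+\frac1{\sqrt m}\Big),\qquad
|\overline{\alpha'-\alpha}|\le C\Big(\frac{\mathcal Y}{Km^{3/2}}+\frac1m\Big).
\]
Recall that $|A-B|\preceq K/\sqrt m$. The average over $j$ of the first two terms on the right of \eqref{eq:taylor} is therefore
\[
\preceq\frac{\mathcal Y}{K^2m^{3/2}}+\frac1{Km}.
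\]
Lemma~\ref{lem:pair} gives $\rE_x[\mathcal Y;\tau>u]\preceq K\sqrt m$. So these two terms contribute $\preceq1/(Km)$.

\emph{Quadratic term.} Let $U=\{i:|k_i(y)|\le\sqrt m\log N\}$. This set contains $S$, and $|U|\preceq K\sqrt m$ by flatness. By \eqref{eq:norm} and \eqref{eq:kernel},
\[
\sum_{j\in S}\alpha_j^2\le C\sum_{\phi\in\cH}\|\Phi_U(y)\|^2\,\frac{|U|}{m^2}+\frac{C|S|}m\preceq\frac{K^2}m .
\]
So $\overline{\alpha^2}\preceq K/m$, and the last term of \eqref{eq:taylor} also contributes $\preceq1/(Km)$. This proves \eqref{eq:onestep}.

\subsection{Summation}

The terms of $\Sigma_t$ with $u<2M$ contribute at most $2M\log N$. In what follows, all sums over $u$ run over $2M\le u<t\wedge\tau$. Since $A_0=d^-$, the rest of $\Sigma_t$ equals
\begin{equation}\label{eq:split}
\sum_u\Psi_0(x(u))+\sum_u\log\frac{d^+(x(u+1))}{B_0(x(u))} .
\end{equation}

For the first sum, let $\Theta=\sum_{m<M}\Psi_m$. For any two configurations $y$ and $y'$,
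\[
\Psi_0(y)=\Theta(y)-\Theta(y')+\Psi_M(y)+\sum_{m=1}^M\big(\Psi_{m-1}(y')-\Psi_m(y)\big).
\]
Apply this with $y=x(u)$ and $y'=x(u+1)$. The terms in $\Theta$ telescope and contribute at most $2M\log N$. By \eqref{eq:flat}, \eqref{eq:top} and \eqref{eq:onestep}, the other terms have total expectation $\preceq t/K$.

If $\nu=0$, then $B_0=d^+$, and the second sum in \eqref{eq:split} telescopes to at most $\log N$. If $\nu=1$, its $u$-th term is at most $(d^+(y^{\{j\}})-B_0(y))/B_0(y)$, and
\[
d^+(y^{\{j\}})-B_0(y)=\sum_{i\ne j}\big(\one\{k_i-2s_{ij}=a\}-g_0(k_i)\big)+O(1).
\]
The summand is a mean-zero function of $s_{ij}$, and it vanishes for $|k_i|>k_0$. Average over $j$, and use Lemma~\ref{lem:pair} and \eqref{eq:lower}. Each term then has expectation $\preceq1/K$.

Adding these bounds gives $\rE_x\Sigma_t\le5M\log N+t\Lambda^{C_1}/K$ for an absolute constant $C_1$. \qed

\end{document}
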